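# Closing the factor-two gap in the accuracy bounds for ill-posed inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several signals explain the same measurement, every decoder makes errors. Gottschling, Campodonico, Antun and Hansen located the smallest average error between half the kernel size of the problem and the kernel size itself. We close this gap. Replacing pairs of consistent signals by $k$-tuples gives lower bounds that increase to the optimal error in every complete separable metric space, without compactness assumptions. We determine the order of the largest possible relative gap, for every finite error exponent, in three settings: metric spaces of dimension $n$, normed spaces of dimension $n$, and the spaces $\ell_s$. In the last setting the bounds do not depend on the dimension. Some geometric hypothesis is necessary, since without one no average over $k$-tuples improves on the factor two. We also characterise the optimal set-valued decoders.

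## 1. Introduction

Reconstruction tasks in imaging and elsewhere can be written in the following form:

$$\text{recover } x\in\mathcal M_1 \text{ from } y=F(x,e), \text{ where the noise } e\in\mathcal E \text{ is unknown.}\tag{1.1}$$

If $y$ does not determine $x$, there is an error below which no method can go. Knowing it tells us whether a given decoder can still be improved. Let $c_{\rm opt}$ be the smallest average error of order $p$. The main theorem of Gottschling, Campodonico, Antun and Hansen [1, Theorem 3.9] states that

$$\tfrac12\operatorname{kersize}\le c_{\rm opt}\le\operatorname{kersize}.\tag{1.2}$$

Here the kernel size is the $L^p$ distance between two signals drawn independently given the same measurement. The theorem assumes that $\mathcal M_1$ is compact and that the signal space has the Heine–Borel property.

Neither constant in (1.2) can be improved [1, 2]. Thus (1.2) may fail to distinguish an optimal decoder from one with twice the optimal error. We resolve this by drawing $k$ signals for each measurement. Our contributions are as follows.

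**(I)** *We extend (1.2) to a hierarchy of bounds that converges to the optimal error.* The $k$-point kernel radii $K_k$ satisfy
$$\tfrac12\operatorname{kersize}\le K_2\le K_3\le\dots\uparrow c_{\rm opt}.$$
A finite $p$th moment replaces compactness, and the Heine–Borel property is not needed.

**(II)** *We determine the rate at which the gap closes.* We prove $K_k\le c_{\rm opt}\le(1+\varepsilon_k)K_k$, where $\varepsilon_k$ does not depend on the forward map, the model class, the noise or the prior. The best possible $\varepsilon_k$ has the following order, with $k\ge n\geq 2$ in the first two rows.

| Signal space | $p=1$ | $1<p\le2$ | $p\ge2$ |
|---|---|---|---|
| metric, dimension $\le n$ | $(n/k)^{1/2}$ | $(n/k)^{1/2}$ | $(n/k)^{1/p}$ |
| normed, dimension $n$ | $(n/k)^{1/2}$ | $(n/k)^{2/(p+2)}$ | $(n/k)^{1/p}$ |
| $\ell_s$, $1<s<\infty$ | $k^{-1/(\max\{3,s\}-1)}$ | $k^{-1/(\max\{2,s\}-1)}$ | $k^{-1/(\max\{p,s\}-1)}$ |
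| $\ell_1$ | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1/p}$ |

**(III)** *We show that the geometry of the signal space has to enter.* For fixed $k$, no average of a function of $k$ consistent signals determines $c_{\rm opt}$ within a factor $c<2$ in all the spaces $\ell_\infty^N$.

**(IV)** *We characterise the optimal set-valued decoders.* This corrects one assertion of [1, Theorem 3.9(ii)].

## 2. Preliminaries

### 2.1. The forward map and the posterior distributions

Throughout, $1\le p<\infty$, $q$ is the conjugate exponent, and $k\ge2$ is an integer.

**Assumption 1.** The spaces $(\mathcal X,d)$ and $\mathcal Z$ are complete separable metric spaces, and $\mathcal Y$ is a separable metric space. The sets $\mathcal M_1\subset\mathcal X$, $\mathcal E\subset\mathcal Z$ and the map $F:\mathcal M_1\times\mathcal E\to\mathcal Y$ are Borel. The pair $(x,e)$ has a Borel probability law $\mu$ on $\mathcal M_1\times\mathcal E$, and $\int d(x,x_0)^p\,d\mu<\infty$ for some $x_0\in\mathcal X$.

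After normalising $\mu$, the hypotheses of [1, Theorem 3.9] imply Assumption 1. By [3, Theorems 1 and 2], $\mu$ has a disintegration $\mu=\int\mu^y\,dF_*\mu(y)$ into probability measures, almost all concentrated on their fibres $F^{-1}(y)$. The *posterior* $\nu_y$ is the first marginal of $\mu^y$. On the null set where its $p$th moment is infinite, we replace it by a point mass.

### 2.2. Decoders, radii and dimension

A *decoder* is a map $\varphi:F(\mathcal M_1\times\mathcal E)\rightrightarrows\mathcal X$ with non-empty values for which $(x,e)\mapsto d^H(x,\varphi(F(x,e)))$ is Borel. Here $d^H(x,A)=\sup_{z\in A}d(x,z)$. As in [1],

$$\operatorname{Err}(\varphi)^p=\int d^H\big(x,\varphi(F(x,e))\big)^p\,d\mu,\qquad c_{\rm opt}=\inf_\varphi\operatorname{Err}(\varphi),$$

$$\operatorname{kersize}^p=\iiint d(x,x')^p\,d\nu_y(x)\,d\nu_y(x')\,dF_*\mu(y).$$

The radii of a probability measure $\nu$ and of a set $A$ are
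$$R(\nu)=\inf_{z\in\mathcal X}\|d(\cdot,z)\|_{L^p(\nu)},\qquad \operatorname{rad}(A)=\inf_{z\in\mathcal X}d^H(z,A).$$

For an integer $n\ge1$, we write $\dim\mathcal X\le n$ if the following holds for all $t>0$ and $0<\varepsilon\le1$: a closed ball of radius $t$ contains at most $(3/\varepsilon)^n$ points with mutual distances greater than $\varepsilon t$. By comparison of volumes, every subset of an $n$-dimensional normed space has this property. Every doubling space has it for some $n$. In a complete space it implies the Heine–Borel property.

Normed spaces are real, and $\ell_s^N$ is $\mathbb R^N$ with the $s$-norm. For independent uniform signs $\sigma_i$, put

$$\gamma_k=1-\frac{\mathbb E|\sigma_1+\dots+\sigma_k|}{k}=1-4^{-\lfloor k/2\rfloor}\binom{2\lfloor k/2\rfloor}{\lfloor k/2\rfloor}.$$

Then $1-\gamma_k\sim\sqrt{2/(\pi k)}$. The symbol $\asymp$ denotes two-sided bounds whose constants depend only on its subscripts.

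## 3. Main results

We treat the average error in §3.1 and deduce worst-case bounds in §3.2. All proofs are in §7.

### 3.1. Average optimality bounds and optimal decoders

**Definition 3.1 (Kernel radius).** The *$k$-point kernel radius* $K_k$ of (1.1) is given by

$$K_k^p=\iint\ \inf_{z\in\mathcal X}\frac1k\sum_{i=1}^kd(x_i,z)^p\ d\nu_y^{\otimes k}(x_1,\dots,x_k)\,dF_*\mu(y).$$

We denote by $\Gamma_k(\mathcal X,p)$ the smallest $\Gamma\ge1$ such that $c_{\rm opt}\le\Gamma K_k$ for every problem with signal space $\mathcal X$ that satisfies Assumption 1.

Like the kernel size, $K_k^p$ is the mean of a fixed function of finitely many consistent signals. In a normed space, that function is the value of a convex program.

**Theorem 3.2 (Average optimality bounds).** *Under Assumption 1, the following holds.*

*(i) We have*
$$\tfrac12\operatorname{kersize}\le K_2\le K_3\le\dots\le c_{\rm opt}\le\operatorname{kersize},\qquad\lim_{k\to\infty}K_k=c_{\rm opt}.$$
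*In particular $\Gamma_k(\mathcal X,p)\le2$. In a normed space, $K_2=\frac12\operatorname{kersize}$.*

*(ii) For $n\ge2$, with absolute constants,*
$$\sup_{\dim\mathcal X\le n}\Gamma_k(\mathcal X,p)-1\asymp\min\{1,n/k\}^{1/\max\{2,p\}}.$$

*(iii) For $n\ge2$, the supremum over all $n$-dimensional normed spaces satisfies*
$$\sup_{\mathcal X}\Gamma_k(\mathcal X,p)-1\asymp_p\min\{1,n/k\}^{\beta},\qquad\beta=\begin{cases}1/2,&p=1,\\2/(p+2),&1<p\le2,\\1/p,&p\ge2.\end{cases}$$
*This order is attained by $\ell_\infty^n$.*

*(iv) For $1\le s<\infty$, we have $\Gamma_k(\ell_s,p)=\Gamma_k(L_s[0,1],p)=\sup_N\Gamma_k(\ell_s^N,p)$, and*
$$\Gamma_k(\ell_s,p)-1\asymp_{p,s}k^{-\alpha},\qquad\frac1\alpha=\begin{cases}\max\{2,p,s\}-1,&s>1,\ p>1,\\\max\{3,s\}-1,&s>1,\ p=1,\\\max\{2,p\},&s=1.\end{cases}$$

The lower bounds use finite model classes in Heine–Borel spaces, so the rates are also sharp under the hypotheses of [1]. For some common losses the constants are explicit.

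**Proposition 3.3 (Explicit constants).**

*(i) For $1<p\le2$,*
$$\Gamma_k(\ell_2,p)\le\Big(1+\frac1{(p-1)(k-1)}\Big)^{1/2},\qquad\Gamma_k(\ell_2,p)=1+\frac1{2(p-1)k}+O_p(k^{-2}).$$

*(ii) For $p\ge2$,*
$$1+(k-1)^{1-q}\le\Gamma_k(\ell_2,p)^q\le1+2^{2-q}(k-1)^{1-q}.$$

*(iii) For every $N\ge1$, $\Gamma_k(\ell_1^N,1)=1/\gamma_k$.*

The dependence on the dimension in Theorem 3.2(ii) and (iii) cannot be removed by choosing another function of the $k$ signals.

**Theorem 3.4 (The factor two without geometric hypotheses).** *Fix $k$, $p$ and $1\le c<2$, and let $N$ be sufficiently large. There is no function $h:(\mathbb R^N)^k\to\mathbb R$ such that $S_h=\iint h\,d\nu_y^{\otimes k}\,dF_*\mu$ satisfies*
$$S_h\le c_{\rm opt}^p\le c^pS_h$$
*for all problems with $\mathcal X=\ell_\infty^N$ and finite $\mathcal M_1$.*

To describe the decoders attaining $c_{\rm opt}$, let $\Psi(y)=\operatorname{argmin}_z\int d(x,z)^p\,d\nu_y(x)$.

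**Proposition 3.5 (Optimal decoders).** *Under Assumption 1, a decoder $\varphi$ is optimal if and only if both of the following hold for almost every $y$:*

*(a) $\varphi(y)\subset\Psi(y)$;*

*(b) for each $x\in\operatorname{supp}\nu_y$, the function $d(x,\cdot)$ is constant on $\varphi(y)$.*

*If $\mathcal X$ has the Heine–Borel property, then $\Psi$ is measurable, has non-empty compact values and admits a Borel selector. Every Borel selector is optimal.*

### 3.2. Worst-case optimality bounds

Suppose that the feasible sets $F_y=\{x\in\mathcal M_1:F(x,e)=y\text{ for some }e\in\mathcal E\}$ are bounded. By [1, Theorem 3.4], the optimal worst-case error is $c^{\rm w}_{\rm opt}=\sup_y\operatorname{rad}(F_y)$. Put
$$K_k^{\rm w}=\sup_y\ \sup\{\operatorname{rad}(S):S\subset F_y,\ 1\le|S|\le k\}.$$
In a normed space, $K_2^{\rm w}$ is half the worst-case kernel size of [1].

**Corollary 3.6 (Worst-case optimality bounds).** *In a finite-dimensional normed space,*
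$$K_k^{\rm w}\le c^{\rm w}_{\rm opt}\le\inf_p\Gamma_k(\mathcal X,p)\,K_k^{\rm w}.$$
*The best upper constant valid in all the spaces $\ell_s^N$ is $1/\gamma_k$ for $s=1$. For $1<s<\infty$, it exceeds $1$ by a term of order $k^{-1/(\max\{2,s\}-1)}$.*

## 4. Examples

### Example 1: Images with any number of pixels

For the mean absolute pixel error, $p=s=1$. Proposition 3.3(iii) replaces the factor $2$ in (1.2) by $8/5$ when $k=4$, and by less than $1.09$ when $k=100$. For the Euclidean norm with $p=3/2$, taking $k=101$ gives a factor below $1.01$. These figures hold for every resolution, forward map and noise model.

### Example 2: Constrained reconstructions

Suppose that signals and reconstructions must lie in a closed set $\mathcal X\subset\mathbb R^n$, such as the sparse vectors or a set of quantised images. Then $\dim\mathcal X\le n$ for any norm. By Theorem 3.2(ii), $K_k$ determines the optimal constrained error within a factor $1+\varepsilon$ once $k\ge n(C/\varepsilon)^{\max\{2,p\}}$, where $C$ is absolute.

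### Example 3: The set of all minimisers need not be optimal

Let $\mathcal X=\mathbb R$, let $x$ be uniform on $\{-1,1\}$, let $F$ be constant and let $p=1$. This is essentially the case $\alpha=1/2$ of [1, Example 4]. Here $\Psi=[-1,1]$ and $c_{\rm opt}=1$, whereas $\operatorname{Err}(\Psi)=2$.

Thus the optimality of $\Psi$ itself, asserted in [1, Theorem 3.9(ii)], requires condition (b) of Proposition 3.5. The bounds (1.2) and the optimality of selectors are unaffected.

## 5. Relation to previous work

**Kernel sizes.** The framework and (1.2) come from [1], which credits earlier bounds in normed spaces to Plaskota. A finite-sample version, with the same factor two, is proved in [2]. For pairs of points in $L_s$, Naor and Oleszkiewicz [4, Theorem 1.2] obtain an inequality that gives
$$c_{\rm opt}\le2^{-\min\{1/p,\,1/q,\,1/s,\,1-1/s\}}\operatorname{kersize}.$$
The resulting bound on $\Gamma_2$ is at least $\sqrt2$.

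**Sample average approximation.** It is classical that the expected empirical optimum lies below the true optimum and increases with the sample size [5]. Theorem 3.2(i) applies this principle to each posterior. The main new content of the theorem is in (ii)–(iv), which give sharp relative bounds over all laws with a finite $p$th moment.

**Power means and coresets.** A related problem is to find, with prescribed probability, a nearly optimal centre from uniform samples. In Euclidean space, Woodruff and Yasuda [6] settled its sample complexity up to logarithms, improving on [7]. Their three exponents correspond to ours at $s=2$. For medians in $\ell_1$ and in doubling spaces, see [8] and the references there. Our bounds concern the expected optimal value and have no logarithmic losses. We know of no earlier determination of the rates in Theorem 3.2 for this quantity.

**Radii of subsets.** The Euclidean case of Corollary 3.6 follows from Henk's inequality; see Brandenberg and König [9]. Dimension-free approximation of the radius in $\ell_1$ is due to Carmel, Guo, Jiang and Krauthgamer [10], and $\gamma_k/2$ is a known threshold in zero-rate list decoding [11]. Ivanov's no-dimensional Helly theorem [12] treats general convex sets and has rate $k^{-1/\max\{2,s\}}$ in $\ell_s$, $1<s<\infty$.

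**Techniques.** Sampling functionals from an optimality condition is a form of Maurey's method, as in [12]. Treating large residuals separately is an idea from $\ell_p$ regression; see [6, §1.2.1], where it is credited to Musco, Musco, Woodruff and Yasuda. Symmetrisation with a quadratic offset is taken from [13].

## 6. Discussion and Outlook

Evaluating $K_k$ requires posterior samples, as does evaluating the kernel size. Each $k$-tuple gives an unbiased estimate of $K_k^p$. Confidence intervals for the resulting averages need further moment assumptions and are not considered here.

Our sharpness statements concern $K_k$. Apart from Theorem 3.4, they do not restrict other functions of $k$ signals. For instance, a rescaling of $K_2$ is exact for the squared Euclidean loss. We do not know the best $k$-point function for a general loss, nor the exact value of $\Gamma_k(\ell_2,p)$ for general $k$ and $p$.

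## 7. Proofs

Given a law $\nu$ with finite $p$th moment, let $x_1,\dots,x_k$ be independent with law $\nu$. We write
$$Pg=\int g\,d\nu,\qquad g_i=g(x_i),\qquad P_kg=\frac1k\sum_ig_i,$$
and set $\widehat R=R(P_k)$ and $L_k(\nu)=(\mathbb E\widehat R^p)^{1/p}$. Thus $K_k^p=\int L_k(\nu_y)^p\,dF_*\mu$.

### 7.1. Proof of Theorem 3.2(i) and Proposition 3.5

For every decoder, disintegration gives
$$\operatorname{Err}(\varphi)^p=\iint d^H(x,\varphi(y))^p\,d\nu_y\,dF_*\mu\ge\int R(\nu_y)^p\,dF_*\mu.$$
Let $(z_j)$ be dense in $\mathcal X$. The infimum defining $R(\nu_y)$ may be taken over this sequence, so it is Borel in $y$. Sending $y$ to the first $z_j$ with $\int d(x,z_j)^p\,d\nu_y\le R(\nu_y)^p+\varepsilon$ defines a Borel decoder. Hence

$$c_{\rm opt}^p=\int R(\nu_y)^p\,dF_*\mu.\tag{7.1}$$

It suffices to prove the inequalities for a single law $\nu$. We have $(d(x,x')/2)^p\le\frac12(d(x,z)^p+d(x',z)^p)$, with equality at a midpoint. This gives both assertions about $K_2$.

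The functional $R^p$ is concave, and $P_{k+1}$ is the average of its $k+1$ leave-one-out measures. So $L_k\le L_{k+1}$. Exchanging infimum and expectation gives $L_k\le R$. Averaging over $z\sim\nu$ gives $R^p\le\mathbb Ed(x_1,x_2)^p$.

By coupling and Minkowski's inequality, both $R$ and $L_k$ are $1$-Lipschitz for the Wasserstein distance $W_p$. Almost surely, $P_k\to\nu$ weakly and with convergence of $p$th moments, hence in $W_p$ [14, Theorem 6.9]. Fatou's lemma gives $L_k\to R$, and monotone convergence completes the proof of (i).

By (7.1), $\varphi$ is optimal exactly when, for almost every $y$ and all $z\in\varphi(y)$, equality holds throughout
$$R(\nu_y)^p\le\int d(x,z)^p\,d\nu_y\le\int d^H(x,\varphi(y))^p\,d\nu_y.$$
The first equality is (a). The second is (b), because $d^H(\cdot,\varphi(y))$ is continuous when it is finite.

Every minimiser lies within $2\|d(\cdot,x_0)\|_{L^p(\nu_y)}$ of $x_0$. Round this radius up to an integer. Under the Heine–Borel property, the resulting balls form a measurable compact-valued map of $y$. The objective is Borel in $y$ and continuous in $z$. As in [1], the Measurable Maximum Theorem [15, Theorem 18.19] shows that the map of minimisers is measurable, has non-empty compact values and has a measurable selector. Selectors satisfy (a) and (b). ∎

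### 7.2. Reductions and standard inequalities

Finitely supported laws are dense for $W_p$ [14, Theorem 6.18], and each of them is the posterior of a problem with constant $F$. By (7.1) and the Lipschitz property above,

$$\Gamma_k(\mathcal X,p)=\sup\{R(\nu)/L_k(\nu):\nu\text{ finitely supported},\ R(\nu)>0\}.\tag{7.2}$$

In $\ell_s$ and $L_s[0,1]$, any finite set can be approximated inside an isometric copy of some $\ell_s^N$ that is the range of a norm-one projection. Such copies exist for all $N$. Radii of laws on such a copy are the same in the subspace and in the whole space. This proves the equalities in Theorem 3.2(iv).

For all upper bounds we may therefore assume that $\mathcal X$ has the Heine–Borel property and that $\nu$ is finitely supported. Rescale so that $R(\nu)=1$. Let $o$ be a minimiser, and put
$$\rho=d(\cdot,o),\qquad B=\{z:d(z,o)\le64\}.$$
Then $P\rho^p=1$. Since $L_k\ge1/2$, a bound $L_k\ge1-\varepsilon$ gives $1/L_k\le1+2\varepsilon$. For the same reason, we may assume that the claimed rate is smaller than any fixed constant.

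In a normed space we translate so that $o=0$. The sum rule for subdifferentials gives functionals $u(x)$ such that

$$\|u(x)\|_*\le1,\qquad\langle u(x),x\rangle=\rho(x),\qquad Pf=0,\quad\text{where }f=\rho^{p-1}u.\tag{7.3}$$

Here $\rho^0=1$. We use three standard tools.

*Moment inequalities* [16, Chapter 2]. Let $\xi_i$ be independent, centred and real. Then $\mathbb E|\sum\xi_i|^t\le2\sum\mathbb E|\xi_i|^t$ for $1\le t\le2$ (von Bahr–Esseen). For $t\ge2$, the bound is $C_t\big(\sum\mathbb E|\xi_i|^t+(\sum\mathbb E\xi_i^2)^{t/2}\big)$ (Rosenthal).

*Chaining* [17, Chapter 11]. Suppose that $\dim\mathcal X\le n$, and that functions $h_z$, $z\in B$, satisfy $h_o=0$ and $|h_z(x)-h_{z'}(x)|\le\Lambda(x)d(z,z')$. Then

$$\mathbb E\sup_{z\in B}|(P_k-P)h_z|\le C\sqrt{n/k}\,(P\Lambda^2)^{1/2}\tag{7.4}$$

with $C$ absolute. Indeed, given the sample, $k^{-1/2}\sum\sigma_ih_z(x_i)$ is subgaussian for the metric $(P_k\Lambda^2)^{1/2}d$. Symmetrisation and Dudley's bound apply, and $\int_0^{64}\sqrt{n\log(192/t)}\,dt\le C\sqrt n$.

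*Contraction* [18]. For $\ell$-Lipschitz functions $\phi_i$, a bounded set $V\subset\mathbb R^k$ and a bounded function $\psi$ on $V$,

$$\mathbb E\sup_{a\in V}\Big[\sum_i\sigma_i\phi_i(a_i)+\psi(a)\Big]\le\mathbb E\sup_{a\in V}\Big[\ell\sum_i\sigma_ia_i+\psi(a)\Big].\tag{7.5}$$

### 7.3. Localisation of the empirical centre

An event of small probability may carry almost all of $\mathbb EP_k\rho^p$, so it cannot simply be discarded. The next lemma uses events that leave one sample point unrestricted.

**Lemma 7.1.** *Let $\eta=(8/k)^{1/(\max\{2,p\}-1)}\le1/4$ and $I=\inf_{z\in B}P_kd(\cdot,z)^p$. Then*
$$L_k^p\ge(1-4\eta)^p\big(\mathbb EI-512\cdot8^{-p}\eta\big).$$

*Proof.* Note that $k\ge32$ and $\eta^{1-p}\le k/8$. Put $w=(\rho/8)^{p-1}1_{\{\rho>8\}}$ and $\tau=\min\{2,q\}$. Since $(p-1)\tau\le p$, we have $Pw\le Pw^\tau\le8^{-p}$. Let
$$G_i=\Big\{\sum_{j\ne i}w_j\le k/4\Big\}.$$
The sum has mean at most $k/8$. By the Markov and von Bahr–Esseen inequalities,
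$$\mathbb P(G_i^c)\le(8/k)^\tau\cdot2k\cdot2^\tau8^{-p}\le512\cdot8^{-p}\eta.$$

Let $r=d(z,o)>64$ and $A=(3r/4)^{p-1}$. By convexity, every $x$ satisfies
$$d(x,z)^p-\rho^p\ge|\rho-r|^p-\rho^p\ge-pr\rho^{p-1}.$$
If $\rho>8$, this is at least $-rAw$, because $p\le3^{p-1}$. If $\rho\le8$, we have instead
$$d(x,z)^p-\rho^p\ge(r-8)^p-8^p\ge(r-16)^p\ge\tfrac34rA.$$
On $G_i$, at least $k/2$ indices $j\ne i$ have $\rho_j\le8$. Therefore
$$\sum_{j\ne i}\big(d(x_j,z)^p-\rho_j^p\big)\ge krA/8.$$

Now consider $x_i$. If $r\le4\eta\rho_i$, then $d(x_i,z)\ge(1-4\eta)\rho_i$. Otherwise
$$pr\rho_i^{p-1}\le pr(r/4)^{p-1}\eta^{1-p}\le krA/8.$$
In both cases $P_kd(\cdot,z)^p\ge(1-4\eta)^pP_k\rho^p$.

Let $G=\bigcup_iG_i$. Since $I\le P_k\rho^p$, we have shown that
$$\widehat R^p\ge(1-4\eta)^p\big(I-1_{G^c}P_k\rho^p\big).$$
Finally, $G_i$ is independent of $x_i$, so $\mathbb E[1_{G^c}\rho_i^p]\le\mathbb P(G_i^c)$. ∎

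### 7.4. Upper bounds in Theorem 3.2(ii) and (iii)

**Metric spaces.** All constants in this argument are absolute. Let $\delta=(n/k)^{1/\max\{2,p\}}$, which we may assume small. Then $\eta\le3\delta$. Set
$$T=\frac1{2080\,\delta},\qquad\theta=\frac{64}T\le\frac12,\qquad h_z=\big(d(\cdot,z)^p-\rho^p\big)1_{\{\rho\le T\}}.$$
For $z\in B$, the triangle inequality gives
$$(1-\theta)^p(\rho^p+h_z)\le d(\cdot,z)^p\le(1+\theta)^p(\rho^p+h_z).$$
Since $Pd(\cdot,z)^p\ge1$, the right inequality yields $1+Ph_z\ge(1+\theta)^{-p}$. The left one then yields
$$\mathbb EI\ge(1-\theta)^p\Big((1+\theta)^{-p}-\mathbb E\sup_{z\in B}|(P_k-P)h_z|\Big).$$

Apply (7.4) with $\Lambda=p(\rho+64)^{p-1}1_{\{\rho\le T\}}$. For $p\le2$, we have $(P\Lambda^2)^{1/2}\le130$. For $p\ge2$,
$$\sqrt{n/k}\,(P\Lambda^2)^{1/2}\le\delta^{p/2}\,p\,(2T)^{p/2-1}65^{p/2}=65p\,4^{2-p}\delta.$$
In both cases the expected supremum is at most $C2^{-p}\delta$. Since $1+\theta\le2$ and $(1-\theta)/(1+\theta)\ge1/3$, Lemma 7.1 gives
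$$L_k^p\ge\Big(\frac{(1-4\eta)(1-\theta)}{1+\theta}\Big)^p(1-C'\delta).$$
Hence $L_k\ge1-C''\delta$. This also proves the upper bound in (iii) for $p=1$ and $p\ge2$.

**Normed spaces with $1<p<2$.** We may assume $k\ge32n$. For $z\in B$, put
$$a_z=(\rho+64)^{p/2-1}\langle u,z\rangle,\qquad b=(p-1)/2.$$
Then $|a_z|\le64$. We have $\|x-z\|\ge|\rho-\langle u,z\rangle|$, so Taylor's formula for $|t|^p$ gives
$$\|x-z\|^p\ge\rho^p-p\big(\langle f,z\rangle-ba_z^2\big).$$

For $T\ge1$, write $\langle f,z\rangle=\xi a_z+h_z$, where
$$\xi=\rho^{p-1}(\rho+64)^{1-p/2}1_{\{\rho\le T\}},\qquad h_z=\langle f,z\rangle1_{\{\rho>T\}}.$$
Since $Pf=0$,
$$P_k\big(\langle f,z\rangle-ba_z^2\big)=(P_k-P)h_z+\Big[(P_k-P)\big(\xi a_z-\tfrac b2a_z^2\big)-\tfrac b2(P_k+P)a_z^2\Big].$$
We have $P(\rho^{2p-2}1_{\{\rho>T\}})\le T^{p-2}$. By (7.4), the expected supremum of the first term is at most $C\sqrt{n/k}\,T^{p/2-1}$.

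For the bracket, replace $P$ by an independent empirical measure, using Jensen's inequality. The offset is unchanged by swapping corresponding points of the two samples, so we may introduce random signs. The map $a\mapsto\xi a-\frac b2a^2$ is Lipschitz on $[-64,64]$ with constant $\ell=(T+64)^{p/2}+64$. By (7.5), the expected supremum of the bracket is at most
$$\frac2k\,\mathbb E\sup_{z\in B}\sum_i\Big(\ell\sigma_ia_z(x_i)-\frac b2a_z(x_i)^2\Big)\le\frac{\ell^2}{bk}\,\mathbb E|\Pi\sigma|^2\le\frac{\ell^2n}{bk}.$$
Here $\Pi$ is the orthogonal projection onto the span of the vectors $(a_z(x_i))_{i\le k}$, which has dimension at most $n$. Thus
$$\mathbb EI\ge1-C_p\big(T^pn/k+\sqrt{n/k}\,T^{p/2-1}\big).$$
Take $T=(k/n)^{1/(p+2)}$. Both error terms equal $(n/k)^{2/(p+2)}$, and Lemma 7.1 applies with $\eta=8/k$. ∎

### 7.5. Lower bounds in Theorem 3.2(ii) and (iii)

Let $m=\min\{n-1,k\}$ and $h=m/k$, so that $h\ge\frac12\min\{1,n/k\}$. Let $T\ge2$ and $0<\varepsilon\le1$. In $\ell_\infty^n$, give mass $(1-\varepsilon)/2$ to each of $\pm e_n$, and mass $\varepsilon/(2m)$ to each of $\pm Te_j$, $j\le m$.

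By symmetry and convexity, $R^p=1-\varepsilon+\varepsilon T^p$. For $z\in[-1,1]^m\times\{0\}^{n-m}$,
$$\|\pm e_n-z\|_\infty=1,\qquad\|\pm Te_j-z\|_\infty=T\mp z_j.$$

**The case $p\ge2$.** Take $\varepsilon=2^{-p}h$ and $T=4h^{-1/p}$, so that $\varepsilon T^p=2^p$. Set $z_j=\pm1$ if $\pm Te_j$ is sampled and its negative is not, and $z_j=0$ otherwise. Given $x_i=\pm Te_j$, its negative is sampled with probability at most $2^{-p-1}$. Therefore
$$(L_k/R)^p\le b+(1-b)(1-1/T)^p,\qquad b=\frac{3/2-\varepsilon}{1-\varepsilon+2^p}\le(3/4)^p.$$
The function $t\mapsto(b+(1-b)(1-t)^p)^{1/p}$ is convex on $[0,1]$. It equals $1$ at $0$ and is at most $3/4$ at $1$. Hence
$$L_k/R\le1-\frac1{4T}=1-\frac{h^{1/p}}{16}.$$
This proves both lower bounds for $p\ge2$.

**Normed spaces with $p<2$.** Let $D_j$ be the number of samples equal to $Te_j$ minus the number equal to $-Te_j$. Suppose that $\lambda=\varepsilon/h\ge1$. Then $\mathbb ED_j^2=\lambda$ and $\mathbb ED_j^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives

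$$\mathbb E|D_j|\ge\sqrt\lambda/2.\tag{7.6}$$

Take $z_j=\frac12\operatorname{sign}D_j$ and put $t=1/(2T)$. Using $(1+v)^p\le1+pv+(p-1)v^2$ for $v\ge-1$, we obtain
$$L_k^p\le R^p-\varepsilon T^p\Big(\frac t{2\sqrt\lambda}-(p-1)t^2\Big).$$
For $p=1$, take $\varepsilon=1$ and $T=2$. This gives $L_k/R\le1-\sqrt h/8$.

For $1<p<2$, take $\varepsilon=h^{p/(p+2)}$ and $T=2\sqrt\lambda$. Then $\varepsilon T^p=2^p$, $R^p\le1+2^p$, and the bracket is at least $1/(16\lambda)=h^{2/(p+2)}/16$. This proves (iii).

**Metric spaces with $p<2$.** Now let $m=\min\{n,k\}\ge2$ and $\mathcal X=\{\pm e_j:j\le m\}\cup\{-1,1\}^m$. Put $d(\sigma_je_j,\sigma)=1$ for $\sigma\in\{-1,1\}^m$, and let all other non-zero distances be $2$. This is a metric space with $2m+2^m\le3^n$ points, so $\dim\mathcal X\le n$.

For the uniform law on $\{\pm e_j\}$,
$$R^p=\min\Big\{\frac{1+2^p}2,\ 2^p\Big(1-\frac1{2m}\Big)\Big\}=\frac{1+2^p}2.$$
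Choose each $\sigma_j$ by majority among the samples on the $j$th axis. By (7.6) with $\lambda=k/m$,
$$L_k^p\le R^p-\tfrac14(2^p-1)\sqrt{m/k}\le R^p\big(1-\tfrac16\sqrt{m/k}\big).$$
So $L_k/R\le1-\frac1{12}\sqrt{m/k}$, which proves (ii). ∎

### 7.6. Upper bounds in Theorem 3.2(iv)

Let $\mathcal X=\ell_s^N$. Constants may depend on $p$ and $s$, but not on $N$, $k$ or $\nu$. If functionals $g_1,\dots,g_k$ sum to zero, Hölder's inequality gives

$$\frac1k\sum_i\langle g_i,x_i\rangle\le\widehat R\,\Big(\frac1k\sum_i\|g_i\|_*^q\Big)^{1/q},\tag{7.7}$$

with a maximum on the right when $q=\infty$.

For $s>1$, let $s'=s/(s-1)$ and $r=\min\{2,s'\}$. The modulus of smoothness of $\ell_{s'}$ has power type $r$ [19]. That is,
$$\|a+b\|_*+\|a-b\|_*\le2+C\|b\|_*^r\quad\text{when }\|a\|_*=1.$$
For $a\ne0$, let $v(a)$ be the unique unit vector with $\langle a,v(a)\rangle=\|a\|_*$. For $t>1$, put $J_ta=\|a\|_*^{t-1}v(a)$, $J_t0=0$ and $\tau=\min\{t,r\}$. Then

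$$\|a+b\|_*^t\le\|a\|_*^t+t\langle b,J_ta\rangle+C(\|a\|_*+\|b\|_*)^{t-\tau}\|b\|_*^\tau.\tag{7.8}$$

This is immediate when $\|b\|_*\ge\|a\|_*$. Otherwise normalise $\|a\|_*=1$. Since $\|a-b\|_*\ge1-\langle b,v(a)\rangle$, we get $\|a+b\|_*\le1+\langle b,v(a)\rangle+C\|b\|_*^r$. Now use $(1+\zeta)^t\le1+t\zeta+C\zeta^2$ on a bounded subinterval of $[-1,\infty)$.

**The case $s>1$, $p>1$.** Take $g_i=f_i-\frac1{k-1}\sum_{j\ne i}f_j$. These functionals sum to zero, and $\mathbb E\langle g_i,x_i\rangle=1$ by (7.3). Taking expectations in (7.7) and applying Hölder's inequality gives

$$1\le L_k\,(\mathbb E\|g_1\|_*^q)^{1/q}.\tag{7.9}$$

Starting from $f_1$, add the other $k-1$ summands of $g_1$ one at a time, and apply (7.8) with $t=q$. The linear terms have mean zero. Each partial sum has $L^q$ norm at most $2$, and each increment has $L^q$ norm $1/(k-1)$. By Hölder's inequality,
$$\mathbb E\|g_1\|_*^q\le1+C(k-1)^{1-\tau},\qquad\tau=\min\{2,q,s'\}.$$
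Since $\tau-1=1/(\max\{2,p,s\}-1)$, this is the claimed rate.

**The case $s>1$, $p=1$.** Put $\bar f=P_kf$ and $v_i=J_rf_i$. Then $\|v_i\|\le1$ and $x_i=\rho_iv_i$. Let $\xi_i=|\langle\bar f,v_i\rangle|$, and let $\bar\xi$ be their average. The set $S=\{i:\xi_i\le2\bar\xi\}$ has at least $k/2$ elements. We correct only these indices, setting
$$g_i=f_i-\frac k{|S|}1_S(i)\bar f.$$
The $g_i$ sum to zero, and $\langle g_i,x_i\rangle\ge\rho_i(1-4\bar\xi)$. By (7.8) with $t=r$,
$$\|g_i\|_*\le\max\{1,\|g_i\|_*^r\}\le1+8\bar\xi+C\|\bar f\|_*^r.$$
Hence (7.7) gives
$$\widehat R\ge(P_k\rho)\big(1-12\bar\xi-C\|\bar f\|_*^r\big).$$

Given $x_1$ and $x_i$, the variables $\langle f_j,v_i\rangle$ with $j\notin\{1,i\}$ are independent, centred and bounded by $1$. So $\mathbb E[\xi_i\mid x_1]\le2/k+k^{-1/2}$. Iterating (7.8) gives $\mathbb E[\|\bar f\|_*^r\mid x_1]\le Ck^{1-r}$. By exchangeability and $P\rho=1$,
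$$L_k\ge1-C(k^{-1/2}+k^{1-r}),$$
as required.

**The case $s=p=1$, and Proposition 3.3(iii).** Consider the half-spaces $A=\{x:x^{(j)}>t\}$ for $t>0$ and $A=\{x:x^{(j)}<t\}$ for $t<0$. Let $\int dA$ denote summation over the coordinates $j$ and integration over $t$. Then

$$\|x-z\|_1=\int|1_A(x)-1_A(z)|\,dA,\qquad\|x\|_1=\int1_A(x)\,dA.\tag{7.10}$$

Let $\psi(a)=\min\{a,1-a\}$. By (7.10), $R(\nu)=\int\psi(\nu(A))\,dA$, the infimum being attained at a coordinatewise median. Applying this to $P_k$ gives $L_k(\nu)=\int B_k\psi(\nu(A))\,dA$, where $B_k\psi$ is the Bernstein polynomial of degree $k$.

Bernstein polynomials preserve concavity. Moreover, $B_k\psi$ vanishes at $0$ and $1$ and equals $\gamma_k/2$ at $1/2$. Thus $B_k\psi\ge\gamma_k\psi$, and $L_k\ge\gamma_kR$. Equality holds for the uniform law on $\{\pm e_1\}$.

**The case $s=1$, $p>1$.** We compare with a weighted median problem, after increasing all the weights slightly. Put
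$$\delta=k^{-1/\max\{2,p\}},\quad w=\rho^{p-1},\quad v=w1_{\{w\le k\delta\}},\quad H=P_k(w-v).$$
From $Pw^q=1$ and the moment inequalities of §7.2,

$$P(w-v)\le(k\delta)^{1-q}\le\delta,\qquad Pv^2\le k\delta^2,\qquad\|H\|_{L^q}\le C\delta.\tag{7.11}$$

Let $W=Pw\le1$, and set
$$V=\max\{W,\delta\},\qquad\kappa=\min\{p-1,1/p\},\qquad\lambda=\delta V^{-\kappa}.$$
Hölder's inequality gives $P\rho\le W^{p-1}$ for $p\le2$, and $P\rho\le W^{1/(p-1)}$ for $p\ge2$. So $\lambda P\rho\le\delta$. Also $\lambda^q\le\delta^{(1-\kappa)q}\le\delta$. Since $w^{q-1}=\rho$,

$$P(w+\lambda)^q\le1+C(\lambda P\rho+\lambda^q)\le1+C\delta.\tag{7.12}$$

Fix a half-space $A$ from (7.10). The $j$th coordinate of $u(x)$ lies in $[-1,1]$, and equals the sign of $x^{(j)}$ when $x^{(j)}\ne0$. So $P(wu)=0$ implies $P(w1_A)\le W/2$. Define
$$a=P_k(w1_A),\qquad b=P_k(w1_{A^c}),\qquad U_A=(a-b-H-\lambda)_+,$$
$$D=\delta+|(P_k-P)(v1_A)|+|(P_k-P)(v1_{A^c})|.$$
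We claim that

$$\mathbb EU_A\le C\delta\,P(w1_A).\tag{7.13}$$

By (7.11), $a-b-H\le D$ and $b\ge W/2-D$. Suppose that $U_A>0$. Then $D>\lambda$, $a>b$ and $U_A\le\min\{a,D\}$. Either $D>W/4$ or $a\ge W/4$, and in both cases $U_A\le4aD/W$. We also have $U_A\le aD/\delta$. Therefore, for a fixed integer $m\ge1+1/\kappa$,
$$U_A\le\frac{4aD^m}{\lambda^{m-1}V}.$$

Each empirical deviation in $D$ is a sum of independent centred terms bounded by $\delta$, with total variance at most $\delta^2$. Rosenthal's inequality gives $\mathbb E[D^m\mid x_i]\le C\delta^m$ for each $i$. Writing $a$ as an average over $i$, we get
$$\mathbb EU_A\le C\delta\,V^{\kappa(m-1)-1}P(w1_A).$$
As $V\le1$, this proves (7.13).

Now use the weights $\omega_i=w_i+\lambda+H$. They satisfy
$$\min\{P_k(\omega1_A),P_k(\omega1_{A^c})\}\ge a-U_A-(\lambda+H)P_k1_A.$$
Integrating over $A$, and using (7.10) and Hölder's inequality,
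$$\widehat R\,(P_k\omega^q)^{1/q}\ge\inf_zP_k\big(\omega\|\cdot-z\|_1\big)\ge P_k\rho^p-\int U_A\,dA-(\lambda+H)P_k\rho.$$

We have $\int P(w1_A)\,dA=1$, $\lambda P\rho\le\delta$ and $\mathbb E[H\rho_i]\le\|H\|_{L^q}$. So the right side has expectation at least $1-C\delta$. By (7.11) and (7.12), the left side has expectation at most $(1+C\delta)L_k$. Hence $L_k\ge1-C'\delta$. ∎

### 7.7. Proof of Corollary 3.6 and of the lower bounds in Theorem 3.2(iv)

Let $A$ be a finite subset of a finite-dimensional normed space. The minimax theorem gives
$$\operatorname{rad}(A)=\max_\nu\inf_z\int\|x-z\|\,d\nu,$$
where $\nu$ ranges over the laws on $A$. The inner infimum is at most $R(\nu)\le\Gamma_k(\mathcal X,p)L_k(\nu)$, and $\widehat R\le\operatorname{rad}\{x_1,\dots,x_k\}$. Thus

$$\operatorname{rad}(A)\le\Gamma_k(\mathcal X,p)\sup_{S\subset A,\ 1\le|S|\le k}\operatorname{rad}(S).\tag{7.14}$$

Finite nets extend this to bounded sets. This proves the inequalities in the corollary. Its upper constants follow by taking $p=1$ when $s=1$, and $p=2$ when $s>1$.

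For the lower bounds we use four examples and the elementary identity

$$\min_{z\in\mathbb R}\big(a|1-z|^p+b|z|^p\big)=(a^{1-q}+b^{1-q})^{1-p}\qquad(a,b>0,\ p>1).\tag{7.15}$$

*Independent signs.* Let $A=\{\sigma_1,\dots,\sigma_N\}$ in $L_s(\{-1,1\}^N)$, which is isometric to $\ell_s^{2^N}$. Then
$$\operatorname{rad}(A)\ge\inf_z\frac1N\sum_i\|\sigma_i-z\|_{L_1}=\gamma_N\to1.$$
For $s=1$, any $k$ of these points lie at distance $\gamma_k$ from the sign of their sum. For $s\le2$, they lie within $\sqrt{1-1/k}$ of their mean. This gives the lower constants $1/\gamma_k$ and $\sqrt{k/(k-1)}$, respectively.

*Simplices.* Let $s>1$. By symmetry, convexity and (7.15), any $m\ge2$ coordinate vectors in $\ell_s^N$ have radius $(1+(m-1)^{1-s'})^{-1/s'}$. Comparing $m=k$ with $m=N\to\infty$ gives the lower constant $(1+(k-1)^{-1/(s-1)})^{1/s'}$.

These two examples complete the corollary. By (7.14), they also bound $\Gamma_k(\ell_s,p)$ from below for every $p$.

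*A rare signal.* Let $p>1$, and let $\nu$ on $\mathbb R$ have mass $\varepsilon$ at $1$ and mass $1-\varepsilon$ at $0$. As $\varepsilon\to0$, (7.15) gives $R^p\sim\varepsilon$ and $L_k^p\sim\varepsilon(1+(k-1)^{1-q})^{1-p}$. Hence

$$\Gamma_k(\ell_s,p)^q\ge\Gamma_k(\mathbb R,p)^q\ge1+(k-1)^{-1/(p-1)}.\tag{7.16}$$

For $p=1$ we use instead $\Gamma_k(\ell_s,1)\ge\Gamma_k(\mathbb R,1)=1/\gamma_k$.

*Rare signals in $\ell_1$.* Only the case $s=1$, $p>2$ remains. Let $T=k^{1/p}$. Draw a point uniformly from $\{\pm\sigma_j:j\le N\}\subset L_1(\{-1,1\}^N)$, and multiply it by $T$ with probability $1/k$. By symmetry, $R^p=2-1/k$.

For large $N$, with probability at least $1/3$, the $k$ sampled indices $j$ are distinct and exactly one sample $x_i$ has norm $T$. On this event, move the centre from $0$ to $x_i/T$. The distance to $x_i$ becomes $T-1$, and all other distances remain $1$. Thus
$$L_k^p\le R^p-\frac{T^p-(T-1)^p}{3k}\le R^p-\tfrac13k^{-1/p}.$$
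This completes the proof of Theorem 3.2. ∎

### 7.8. Proof of Proposition 3.3(i) and (ii)

Both upper bounds follow from (7.9), with explicit forms of (7.8).

Let $q\ge2$. We use the $2$-smoothness of $L^q$; compare [20]. Let $X$ and $Y$ be independent, finitely supported Euclidean vectors, with $\mathbb EY=0$ and $\|X\|_q>0$. The convex function $\psi(t)=\mathbb E|X+tY|^q$ has $\psi'(0)=0$, so it is positive. Hölder's inequality gives $\psi''\le q(q-1)\psi^{1-2/q}\|Y\|_q^2$. Therefore $(\psi^{2/q})''\le2(q-1)\|Y\|_q^2$, and
$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2.$$
Iteration yields $\|g_1\|_q^2\le1+(q-1)/(k-1)$, which is the upper bound in (i).

For the matching expansion, take the uniform law on $\{-1,1\}$, and let $t$ be the sample mean. By (7.15),
$$\widehat R^p=\Big(\frac{(1+t)^{1-q}+(1-t)^{1-q}}2\Big)^{1-p}=1-\frac q2t^2+O_p(t^4),$$
uniformly on $[-1,1]$, with value $0$ at the endpoints. Since $\mathbb Et^2=1/k$ and $\mathbb Et^4\le3/k^2$, part (i) follows.

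Now let $1<q\le2$, so that $J_qa=|a|^{q-2}a$. We use the known estimate
$$|J_qa-J_qb|\le2^{2-q}|a-b|^{q-1}.$$
To check it, fix $|a|$ and $|b|$. The square of the left side is affine in $\langle a,b\rangle$, and the square of the right side is concave in it. So it suffices to treat collinear vectors, where the estimate follows from concavity of $t^{q-1}$.

Integrating along a segment gives
$$|a+b|^q\le|a|^q+q\langle J_qa,b\rangle+2^{2-q}|b|^q.$$
Iteration yields $\mathbb E|g_1|^q\le1+2^{2-q}(k-1)^{1-q}$. The lower bound in (ii) is (7.16). ∎

### 7.9. Proof of Theorem 3.4

Suppose that $h$ exists. We may take it symmetric. Consider problems with constant $F$ and with a law $\nu$ on $A=\{\pm e_j:j\le N\}$. Then $S_h(\nu)=\int h\,d\nu^{\otimes k}$, and the assumed bounds give $0\le S_h(\nu)\le1$.

For $x_1,\dots,x_k\in A$ and non-empty $I\subset\{1,\dots,k\}$, let $\nu_I$ be the empirical law of $(x_i)_{i\in I}$. The polarisation identity
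$$k!\,h(x_1,\dots,x_k)=\sum_{I\ne\emptyset}(-1)^{k-|I|}|I|^kS_h(\nu_I)$$
shows that $|h|\le M:=(2k)^k/k!$ on $A^k$. This bound does not depend on $N$.

Let $\nu$ be uniform on $A$, so that $R(\nu)=1$. For $\sigma\in\{-1,1\}^N$, let $\nu_\sigma$ be uniform on $\{\sigma_je_j:j\le N\}$. The centre $\sigma/2$ shows that $R(\nu_\sigma)\le1/2$.

The measures $\nu^{\otimes k}$ and $\mathbb E_\sigma\nu_\sigma^{\otimes k}$ agree on tuples whose points lie on distinct axes. Each gives the remaining tuples mass at most $k^2/(2N)$. Therefore
$$c^{-p}\le S_h(\nu)\le\mathbb E_\sigma S_h(\nu_\sigma)+\frac{Mk^2}N\le2^{-p}+\frac{Mk^2}N.$$
Since $c<2$, this fails for large $N$. ∎
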